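# Optimal Density Estimation when Group Membership is Missing by an Unknown Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A test result in $[0,1]^q$ and $d-q$ covariates are recorded for $n$ subjects, but disease status is verified for only about $N$ of them. We determine how well the density of the test among the diseased can be estimated when status is missing at random and the verification probability is of order $N/n$ everywhere, but is otherwise arbitrary and unknown. Suppose that test and covariates have a density bounded away from zero on the unit cube, with Hölder exponents $s_1>0$ among the diseased and $s_0>0$ among the non-diseased. With $M=\max(s_0,s_1)$ and $m=\min(s_0,s_1)$, the minimax root mean integrated squared error is
$$n^{-s_1/(2s_1+q)}+N^{-M/(2M+q)}+(nN)^{-1/(2+q/M+d/m)}+N^{-M/d}.$$
This holds up to constants if $d-q<2M$, and otherwise up to a factor $\exp\{O(\sqrt{\log N})\}$ in the last term. The first two terms are the rate for a known mechanism. If $d-q<2M$, we also find the exact rate for mechanisms of any Hölder smoothness. Without covariates, and with $N$ at least a power of $n$, one estimate attains the minimax rate for all exponents up to a fixed bound. At a single point such adaptation can cost a power of $n$.

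**Keywords:** density; membership missing; verification bias; minimax rate; bandwidth selection

## 1 Introduction

A diagnostic test is described by its distributions among the diseased and the non-diseased. In many studies only some subjects receive the reference diagnosis, and those who do are not representative [2]. Tang, He and Gunzler [19] corrected the kernel density estimate for this by inverse probability weighting (IPW). They found that weights fitted by a correct logistic model give the same leading bias and variance as the true weights. Later estimates use a model for disease status, alone or together with the weights [6, 13].

As [19] points out, physicians seldom verify according to a model. This leaves a basic question. If the verification rule is unknown and possibly very irregular, can the density still be estimated as well as when the rule is known? If not, what is the best possible accuracy?

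Two lines of work come closest. Recent likelihood results show that a joint density with a single Hölder exponent can be estimated at its complete-data rate, up to logarithms, under missingness at random (MAR) and positivity [3]; see also [21]. They do not address a target that is smoother than the rest of the distribution, as one group or one marginal may be. Higher order influence functions do exploit such differences, for means [14, 15] and for conditional treatment effects [8]. Their optimal rates require the design density to be known or sufficiently well estimated, and a rough design is now known to slow down related problems [1, 7]. Here the design is that of the verified subjects, which is as rough as the verification rule.

We answer the question under smoothness assumptions on the group densities, which are the objects that a diagnostic study describes. The starting point is Bayes' formula. Among verified subjects, the group indicator multiplied by the density of all screened subjects has a regression function proportional to the density of that group, whatever the verification rule. We estimate the screened density with a very small bandwidth, multiply, and only then smooth. Neither the verification probability nor the disease probability is estimated. The resulting rate has four terms, and we prove a lower bound for each.

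Several ingredients come from earlier work. Undersmoothing on separate samples is used in [12], and close pairs of observations in [5, 18]. When $d=q$ and $N\asymp n$, our third exponent has the form found in [8] for treatment effects. Our proof of its optimality builds on the correlated perturbations of [17] and the cluster counting of [18]; see [7] for a treatment effect bound under uniform design. Exponents like our fourth appear in the rough-design calculations of [14], and its lower bound uses moment matching as in [1, 11]. Our contribution is the minimax theory for the missing membership problem, including its dependence on both sample sizes and the limits of adaptation.

Section 2 gives the model and the rate for a known mechanism. Section 3 treats an unknown mechanism, and Section 4 treats bandwidth selection. Examples follow in Section 5 and a discussion in Section 6. The longer proofs are in the appendix.

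## 2 Density Estimate for a Known Mechanism

Let $Z=(T,X)\in[0,1]^d$, where $T\in[0,1]^q$ is the test result and $X$ holds the covariates. Let $D\in\{0,1\}$ be the disease status and $V$ the verification indicator. We observe $n$ independent copies of $(Z,V,VD)$ and assume MAR:
$$V\perp D\mid Z,\qquad \pi(z)=\Pr(V=1\mid Z=z).$$
Define $u_j$ by $\Pr(D=j,\,Z\in dz)=u_j(z)\,dz$, and put
$$g=u_0+u_1,\qquad U_j(t)=\int u_j(t,x)\,dx,\qquad p=\int u_1 .$$
The target is $f=U_1/p$, the density of $T$ among the diseased. We also allow $q=0$, in which case the target is the prevalence $p$.

Write $\|\cdot\|$ for the $L^2$ norm. For $\beta>0$, let $\|\cdot\|_{C^\beta}$ be the largest of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. For $\beta=0$ it is the sup norm, with no continuity required.

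Fix $B\ge3$, $s_1>0$, $s_0\ge0$ and $\alpha\ge0$. Let $\lambda\in(0,1/2]$, which may depend on $n$, and put $N=n\lambda$. The class $\mathcal P(s_1,s_0,\alpha)$ consists of the laws with
$$\|u_1\|_{C^{s_1}}\le B,\qquad \|u_0\|_{C^{s_0}}\le B,\qquad g\ge1/B,\qquad p\ge1/B, \tag{1}$$
$$\pi\ge\lambda/B,\qquad \|\pi/\lambda\|_{C^\alpha}\le B. \tag{2}$$
The expected number of verified subjects is of order $N$. For $\alpha=0$, condition (2) allows every measurable rule with $\lambda/B\le\pi\le B\lambda$.

Set $M=\max(s_0,s_1)$, $m=\min(s_0,s_1)$ and $\tau=\alpha+m$, and assume $\tau>0$. Define
$$r_1=n^{-s_1/(2s_1+q)},\quad r_2=N^{-M/(2M+q)},\quad r_3=(nN)^{-1/(2+q/M+d/\tau)},\quad r_4=N^{-M/d}.$$
The risk of $\hat f$ is $(E\|\hat f-f\|^2)^{1/2}$, the root mean integrated squared error. Constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or $\lambda$. All statements are for $N$ larger than such a constant.

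Throughout, $j$ denotes a smoother group, so that $s_j=M$. It is enough to estimate $U_j$. Indeed, if $j=0$, the marginal density $U_0+U_1$ of $T$ has a piecewise polynomial projection estimate $\bar g$ with pointwise root mean squared error $O(r_1)$, and we put $\hat U_1=\bar g-\hat U_0$. In either case let
$$\hat f=\hat U_1\Big/\max\Big(\int\hat U_1,\ 1/B\Big). \tag{3}$$
Then $|\hat f-f|\lesssim|\hat U_1-U_1|+\|\hat U_1-U_1\|$. For $q=0$ we take $\bar g=1$ and $\hat p=\hat U_1$.

**Theorem 1.** *Let $\pi$ be known, with $\lambda/B\le\pi\le B\lambda$. The minimax risk under (1) is of order $r_1+r_2$.*

For the upper bound, estimate $U_j$ by projection on piecewise polynomials of degree $\lceil M\rceil$ and bandwidth $h$, with weights $V_i1\{D_i=j\}/\pi(Z_i)$. The bias is $O(h^M)$ and the variance is $O(1/(Nh^q))$. Take $h\asymp N^{-1/(2M+q)}$ and apply (3). The lower bound is Lemma 5(a) below.

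## 3 Density Estimate for an Unknown Mechanism

Under MAR, for every $\pi$,
$$E\big[1\{D=j\}\,g(Z)\mid Z=z,\ V=1\big]=u_j(z). \tag{4}$$
The two factors $g$ and $\Pr(D=j\mid Z=z)$ may have smoothness only $m$, but their product has smoothness $M$.

Choose an integer $\ell\ge\max(M,\alpha)$, and bandwidths $\eta\le h$ such that $1/h$ and $h/\eta$ are integers. Let $\Pi_\eta$ be the orthogonal projection on functions that are polynomials of degree at most $2\ell$ on each cube of the grid of side $\eta$. Split the sample into halves and proceed as follows.

1. Let $\hat g_\eta(z)$ be the average of the kernel $\Pi_\eta(z,Z_i)$ over all subjects in the second half, verified or not.
2. In each cube $Q$ of the grid of side $h$, take the verified subjects of the first half. Regress $1\{D_i=j\}\hat g_\eta(Z_i)$ on polynomials of degree at most $\ell$ in $Z_i$, by least squares. Call the fit $\hat u_j$.
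3. Put $\hat U_j(t)=\int\hat u_j(t,x)\,dx$ and apply (3).

To guard against singular fits, let $\Phi_Q$ be the vector of basis polynomials, obtained by rescaling a fixed orthonormal basis on $[0,1]^d$. Let $k_Q$ be the number of subjects used in $Q$, and $\Gamma_Q=k_Q^{-1}\sum_i\Phi_Q(Z_i)\Phi_Q(Z_i)^\top$. We set $\hat u_j=0$ on $Q$ unless $k_Q\ge1$ and $\Gamma_Q\succeq\gamma I$, where $\gamma=1/(4B^4)$.

Let $\mathcal R$ denote the minimax risk over $\mathcal P(s_1,s_0,\alpha)$.

**Theorem 2.**

*(a) If $d-q<2M$, then for every $\alpha\ge0$,*
$$\mathcal R\asymp r_1+r_2+r_3 .$$

*(b) If $\alpha=0$, then in every dimension,*
$$r_1+r_2+r_3+r_4e^{-C\sqrt{\log N}}\ \lesssim\ \mathcal R\ \lesssim\ r_1+r_2+r_3+r_4(\log N)^{M/d}.$$

*(c) If $\tau<M$, then in every dimension the upper bound in (b) holds and $\mathcal R\gtrsim r_1+r_2+r_3$.*

*The estimate above, with suitable $\ell$, $h$ and $\eta$, attains the upper bounds. It does so also in root mean squared error at every $t\in[0,1]^q$, including boundary points.*

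Comparison with Theorem 1 shows that $r_3$ and $r_4$ are the cost of not knowing the mechanism. The term $r_3$ arises because fine fluctuations of $\pi$ can align with those of the rougher group. Detecting this requires close pairs in which one subject is verified, which explains the product $nN$. The term $r_4$ arises because verified subjects lie about $N^{-1/d}$ apart.

The identity
$$r_3^{\,2+q/M+d/\tau}=r_2^{\,2+q/M}\,\big(n^{-\tau/d}\big)^{d/\tau} \tag{5}$$
shows that $r_3$ is a weighted geometric mean of $r_2$ and $n^{-\tau/d}$. Also $r_1\le r_2$ when $s_1\ge s_0$. Theorem 2 therefore gives the following criterion.

**Corollary 3.** *Let $s_1\ge s_0$ and $N\to\infty$. If $d-q<2s_1$, the rate for a known mechanism is attainable with an unknown one if and only if*
$$n^{(\alpha+s_0)/d}\gtrsim N^{s_1/(2s_1+q)}.$$
*If $d-q>2s_1$ and $\alpha=0$, that rate is not attainable, however large $n$ is relative to $N$.*

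Theorem 2 follows from two lemmas, which are proved in the appendix.

**Lemma 4.** *Let $\Delta=h^M+\eta^\tau+\eta^m(\eta/h)^\ell$. Uniformly over $\mathcal P(s_1,s_0,\alpha)$ and $t$,*
$$E|\hat U_j(t)-U_j(t)|^2\lesssim\Delta^2+\frac1{Nh^q}\Big(1+\frac1{n\eta^d}\Big)+e^{-cNh^d}.$$
*If $d=q$, the last term of $\Delta$ can be omitted.*

**Lemma 5.**

*(a) The minimax risk is $\gtrsim r_1+r_2$, even if $\pi$ is any given function with $\lambda/B\le\pi\le B\lambda$.*

*(b) If $\tau<M$ and $r_3\ge r_2$, then $\mathcal R\gtrsim r_3$.*

*(c) If $\alpha=0$ and $d>q$, then $\mathcal R\gtrsim r_4e^{-C\sqrt{\log N}}$.*

*Proof of Theorem 2.* Put $\tau_0=dM/(2M+q)$. Note that $\tau_0<M$ exactly when $d-q<2M$. Let $\bar\tau=\min(\tau,\tau_0)$ in case (a), and $\bar\tau=\tau$ otherwise. Take
$$\epsilon=r_2+r_3+(N^{-1}\log N)^{M/d},\qquad h\asymp\epsilon^{1/M},\qquad \eta\asymp\epsilon^{1/\bar\tau},$$
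with the constant in $h$ so large that $e^{-cNh^d}\le1/N\le\epsilon^2$.

If $\bar\tau<M$, choose $\ell\ge(1/\bar\tau-1/M)^{-1}$, so that $(\eta/h)^\ell\lesssim\epsilon$. If $\bar\tau=M$, then $\alpha=0$ and the last term of $\Delta$ is at most $\eta^\tau$. In both cases $\Delta\lesssim\epsilon$.

The variance term is $O(\epsilon^2)$ provided that $N\epsilon^{2+q/M}\ge1$ and $nN\epsilon^{2+q/M+d/\bar\tau}\ge1$. The first inequality holds because $\epsilon\ge r_2$. The second follows from $\epsilon\ge r_3$ if $\bar\tau=\tau$. If $\bar\tau=\tau_0$, it follows from the first, since $d/\tau_0=2+q/M$ and $n\ge N$. Lemma 4 and (3) now give the upper bounds. In case (a) the logarithmic term is $o(r_2)$.

Lemma 5(a) and (b) give the lower bound in (c). In case (a), $r_3>r_2$ forces $\tau<\tau_0<M$ by (5), so they apply again.

In case (b), if $d-q\le2M$ then $r_4\le r_2$, and otherwise Lemma 5(c) applies. It remains to account for $r_3$ when $\tau=M$. By (5), we then have $r_3\le r_2$ if $d-q\le2M$, and $r_3\le N^{-c}r_4$ otherwise. ∎

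## 4 Bandwidth Selection

The bandwidths above depend on three unknown exponents. In this section there are no covariates, so $d=q\ge1$ and Theorem 2(a) always applies. For integrated error, the bandwidths and the smoother group can be chosen from the data with no loss in rate.

**Theorem 6.** *Let $d=q$, fix an integer $\ell\ge1$ and $\kappa>0$, and suppose $N\ge n^\kappa$. There is an estimate, depending only on the data, $\ell$, $B$ and $\lambda$, whose maximal risk over $\mathcal P(s_1,s_0,\alpha)$ is $O(r_1+r_2+r_3)$ for all $s_1,s_0,\alpha\le\ell$ with $s_1>0$ and $\tau>0$.*

The construction combines minimum distance selection [4], Lepski's method [10] and medians over batches. Its point is that (4) allows candidate estimates to be compared without estimating $\pi$.

Let $h_0$ be the largest power of $1/2$ not exceeding $n^{-1/d}$. We use powers of $1/2$ as bandwidths, with $h,h'\in[h_0,1]$ and $\eta\in[h_0^2,h_0]$.

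1. From half of the data, compute $\hat u_1$ and $\bar g-\hat u_0$ for all bandwidths, where $\bar g$ has degree $\ell$ and bandwidth $h'$. Project each in $L^2$ on the convex set of piecewise polynomials of degree at most $\ell$ on the $h_0$-grid that are bounded by $2B$. These are the candidates $v$. Let $\mathcal K$ be the set of their nonzero differences, normalized in $L^2$.

2. Divide the remaining data into $\lceil32\log n\rceil$ pairs of batches of equal size $n'$. In each pair, compute $\hat g_\eta$ from one batch, and from the other compute
$$\frac1{n'\lambda}\sum_iV_iK(Z_i)\{D_i\hat g_\eta(Z_i)-v(Z_i)\},\qquad K\in\mathcal K. \tag{6}$$
Let $I_\eta(K,v)$ be the median over the pairs.

3. Put $\Lambda_\eta=(\log n)^2(nN\eta^d)^{-1/2}$. For each $(K,v)$, let $\hat I(K,v)=I_\eta(K,v)$ for the largest $\eta$ such that $|I_\eta-I_{\eta'}|\le4\Lambda_{\eta'}$ for all $\eta'\le\eta$.

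4. Select the candidate $\hat v$ that minimizes $\max_{K\in\mathcal K}|\hat I(K,v)|$, and normalize it as in (3).

With complete data, adaptation at a point costs only a logarithmic factor [10]. With an unknown mechanism it can cost much more.

**Theorem 7.** *Let $d=q$ and $\lambda=1/2$. Let $0<s<S$ and $0<m<sd/(2s+d)$, and put $\rho=2/(2+d/s+d/m)$. For each interior point $t_0$,*
$$\inf_{\hat f}\ \sup_{\mathcal P(s,s,0)\,\cup\,\mathcal P(S,m,0)}\big(E|\hat f(t_0)-f(t_0)|^2\big)^{1/2}\gtrsim n^{-\rho}.$$

By Theorem 2, the two classes separately permit the exponents $s/(2s+d)$ and $2/(2+d/S+d/m)$. Both are strictly larger than $\rho$. Thus a local feature of the diseased density can be imitated by a rough verification rule acting on a rough non-diseased density, and no bandwidth selector is optimal at a point for both classes.

## 5 Examples

Take a scalar test and $s_1=2$, corresponding to the twice differentiable densities of [19]. Let $0<s_0\le2$, $\alpha=0$ and $N\asymp n$. The minimax risk is $n^{-\theta+o(1)}$, where
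$$\theta=\min\Big\{\frac25,\ \frac{2}{5/2+d/s_0},\ \frac2d\Big\}.$$
Each of the three values can be the smallest.

| Covariates | $s_0$ | $\theta$ | Dominant term |
|---|---|---|---|
| 0 | 1/2 | 2/5 | $r_2$ |
| 0 | 1/4 | 4/13 | $r_3$ |
| 2 | 1 | 4/11 | $r_3$ |
| 7 | 2 | 1/4 | $r_4$ |

With at most three covariates, the classical rate $n^{-2/5}$ is attainable exactly when $s_0\ge2d/5$. With five or more it is unattainable. Screening more subjects can compensate for a rough non-diseased density: in the second row, the rate $N^{-2/5}$ is recovered exactly when $n\gtrsim N^{8/5}$.

A smoother non-diseased group also helps. If $d=q=1$, $s_1=1$ and $s_0=2$, the risk is of order $n^{-1/3}+N^{-2/5}$. Verifying about $n^{5/6}$ subjects, by any rule satisfying (2), then gives the complete-data rate.

Finally, take $q=0$, $N\asymp n$ and $M>d/2$. The prevalence has minimax rate $n^{-1/2}+n^{-2\tau/(2\tau+d)}$. This is the rate obtained in [15] for a MAR mean when $\pi g$ is known or sufficiently smooth. In our model the smoothness of one group replaces that requirement, and $\pi g$ need not be continuous.

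## 6 Discussion

For arbitrary verification rules satisfying MAR and (2), Theorem 2 gives the minimax exponent in every dimension and for every verified fraction. It shows when the conclusion of [19], that unknown weights cost nothing, survives at the level of rates without a model. The pointwise upper bounds also show that the boundary, a concern raised there, does not affect the rate.

Some assumption on the non-diseased group or on the mechanism is necessary. When $\alpha=s_0=0$, the construction for Lemma 5(b) shows that no uniformly consistent estimate exists, in the spirit of [16].

Several questions remain open. A subpolynomial gap is left in the fourth term. If $\alpha>0$ and $d-q\ge2M$, we obtain the exact rate only when $\tau<M$ and $r_1+r_2+r_3$ dominates the upper bound. Theorem 6 does not cover covariates. We have not studied numerical performance or nonignorable verification.

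## References

1. Aronow PM, Lopatto P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170; 2026.
2. Begg CB, Greenes RA. Assessment of diagnostic tests when disease verification is subject to selection bias. Biometrics. 1983; 39:207–215.
3. Chérief-Abdellatif BE, Näf J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449; 2026.
4. Devroye L, Lugosi G. Combinatorial Methods in Density Estimation. Springer; 2001.
5. Gao Z, Han Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. Adv Neural Inf Process Syst. 2020; 33:21751–21762.
6. He H, Wang W, Tang W. Prediction model-based kernel density estimation when group membership is subject to missing. AStA Adv Stat Anal. 2017; 101:267–288.
7. Hou Y, Li Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623; 2026.
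8. Kennedy EH, Balakrishnan S, Robins JM, Wasserman L. Minimax rates for heterogeneous causal effect estimation. Ann Statist. 2024; 52:793–816.
9. Le Cam L. Asymptotic Methods in Statistical Decision Theory. Springer; 1986.
10. Lepski OV. On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl. 1990; 35:454–466.
11. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probab Theory Related Fields. 1999; 113:221–253.
12. Newey WK, Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138; 2018.
13. Nielsen SF. Estimating the density in a subgroup with imputed subgroup indicators. Research in Statistics. 2023; 1(1).
14. Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections. 2008; 2:335–421.
15. Robins JM, Li L, Mukherjee R, Tchetgen Tchetgen E, van der Vaart A. Minimax estimation of a functional on a structured high-dimensional model. Ann Statist. 2017; 45:1951–1987.
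16. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat Med. 1997; 16:285–319.
17. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. Electron J Stat. 2009; 3:1305–1321.
18. Shen Y, Gao C, Witten D, Han F. Optimal estimation of variance in nonparametric regression with random design. Ann Statist. 2020; 48:3589–3618.
19. Tang W, He H, Gunzler D. Kernel smoothing density estimation when group membership is subject to missing. J Stat Plan Inference. 2012; 142:685–694.
20. Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.
21. Zou Y, Hu H, Kremling G, Näf J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113; 2026.

## Appendix

### Proof of Lemma 4

The kernel $\Pi_\eta(z,z')$ is $O(\eta^{-d})$ and vanishes unless $z$ and $z'$ lie in the same $\eta$-cube. Since $\|g\|_{C^m}\le C$, it follows that $|\Pi_\eta g-g|\lesssim\eta^m$. Put $\Delta_0=h^M+\eta^\tau$.

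Condition on the counts $k_Q$. The verified subjects of the first half are then independent. Those in $Q$ have density $\pi g/\int_Q\pi g$, which is between $1/(2B^4)$ and $2B^4$ times the uniform density.

*Step 1: the mean of a residual.* Let $\theta_Q^\top\Phi_Q$ be a Taylor polynomial of $u_j$ on $Q$, so that $|\theta_Q|\le C$ and the error is $O(h^M)$. Define the bounded variables
$$\xi_i=1\{D_i=j\}\,\Pi_\eta g(Z_i)-\theta_Q^\top\Phi_Q(Z_i).$$
By MAR, the conditional mean of $\xi_i$ given $Z_i=z$ is $(u_j/g)(\Pi_\eta g-g)(z)+O(h^M)$.

Let $W$ be a function on $Q$ whose derivatives of each order $\nu\le\ell$, including $\nu=0$, are $O(h^{-\nu})$. Then
$$E[W(Z_i)\xi_i]=\frac{\int_QW\,(\pi/\lambda)\,u_j\,(\Pi_\eta g-g)}{\int_Q(\pi/\lambda)\,g}+O(h^M).$$
On each $\eta$-cube, $(\pi/\lambda)u_j$ and $W$ are within $O(\eta^{\min(\alpha,M)})$ and $O((\eta/h)^\ell)$, respectively, of bounded polynomials of degree at most $\ell$. The product of these polynomials is orthogonal to $\Pi_\eta g-g$. Since $\eta^{m+\min(\alpha,M)}\le\Delta_0$, we obtain
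$$|E[W(Z_i)\xi_i]|\lesssim\Delta. \tag{7}$$
If $W$ is a polynomial of degree at most $\ell$, the bound improves to $\Delta_0$.

*Step 2: the fit with $\hat g_\eta$ replaced by $\Pi_\eta g$.* Let $\tilde\theta_Q$ be the coefficient vector of this fit, and $\tilde U_j$ the resulting estimate. Write $k=k_Q$, and let $A$ be the event that the fit is not set to zero. Then
$$\tilde\theta_Q-\theta_Q=1_A\,\Gamma_Q^{-1}\frac1k\sum_{i=1}^k\Phi_Q(Z_i)\xi_i-1_{A^c}\,\theta_Q .$$
Let $\Gamma_-=k^{-1}\sum_{i\ge2}\Phi_Q(Z_i)\Phi_Q(Z_i)^\top$, and let $A_-=\{\Gamma_-\succeq\gamma I\}\subset A$. For $k\ge4$ we have $E\Gamma_-\succeq\frac32\gamma I$. Hoeffding's inequality, applied to each entry, gives $\Pr(A_-^c)\le Ce^{-ck}$. With the polynomial case of (7), this yields
$$E|\tilde\theta_Q-\theta_Q|^2\lesssim\Delta_0^2+\frac1{k+1}. \tag{8}$$

By symmetry, the first term in $\tilde\theta_Q-\theta_Q$ has mean $E[1_A\Gamma_Q^{-1}\Phi_Q(Z_1)\xi_1]$. Replacing $A$ by $A_-$ changes this by $O(e^{-ck})$. On $A_-$, the Sherman–Morrison formula gives $\Gamma_Q^{-1}\Phi_Q(Z_1)=W(Z_1)$, where
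$$W(z)=\frac{\Gamma_-^{-1}\Phi_Q(z)}{1+k^{-1}\Phi_Q(z)^\top\Gamma_-^{-1}\Phi_Q(z)}.$$
This function is independent of subject 1, and its coordinates satisfy the derivative bounds of Step 1. Hence
$$|E\tilde\theta_Q-\theta_Q|\lesssim\Delta+e^{-ck}. \tag{9}$$
Both (8) and (9) hold trivially for $k<4$.

Exactly $h^{-(d-q)}$ cubes meet $\{t\}\times[0,1]^{d-q}$. Up to $O(h^M)$, the error $\tilde U_j(t)-U_j(t)$ is the average over these cubes of bounded linear functions of $\tilde\theta_Q-\theta_Q$. Given the counts, the terms are independent. We bound the mean of the average by (9) and its variance by (8).

Each $k_Q$ is binomial with mean of order $Nh^d$. So $E(k_Q+1)^{-1}\lesssim1/(Nh^d)$ and $Ee^{-ck_Q}\le e^{-c'Nh^d}$. Therefore
$$E|\tilde U_j(t)-U_j(t)|^2\lesssim\Delta^2+e^{-c'Nh^d}+\frac1{Nh^q}.$$
If $d=q$, only one cube is involved, and (8) alone gives this bound with $\Delta_0$ in place of $\Delta$.

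*Step 3: the noise in $\hat g_\eta$.* We have
$$\hat U_j(t)-\tilde U_j(t)=\sum_iw_i(\hat g_\eta-\Pi_\eta g)(Z_i).$$
The weights depend only on the first half. They satisfy $|w_i|\lesssim h^{d-q}/k_Q$ in the cubes just described and vanish elsewhere. Given the first half, the sum is a centered average of independent terms, with variance at most
$$\frac Cn\int\Big(\sum_iw_i\Pi_\eta(Z_i,z)\Big)^2dz\ \lesssim\ \frac1{n\eta^d}\sum_Q\frac{h^{2(d-q)}}{k_Q^2}\sum_{S\subset Q}k_S^2 .$$
Here $Q$ runs over those cubes with $k_Q\ge1$, $S$ runs over $\eta$-cubes, and $k_S$ is the count in $S$. Since $E[\sum_Sk_S^2\mid k_Q]\le k_Q+Ck_Q^2(\eta/h)^d$, the expected value of this bound is
$$O\Big(\frac1{nN\eta^dh^q}+\frac1{nh^q}\Big).$$
Adding the bound from Step 2 proves the lemma. ∎

### Proof of Lemma 5

For $q\ge1$, fix a smooth nonzero $\varphi$ supported in $[1/4,3/4]^q$, with $|\varphi|\le1$ and $\int\varphi=0$. Let $H_\omega(t)$ be the sum of rescaled copies of $\varphi$ on the cubes of the $h$-grid in $[0,1]^q$, multiplied by signs $\omega$. For $q=0$, let $H_\omega=\omega$ be a single sign.

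We use two standard bounds [9; 20, Chapter 2]. Both apply to mixtures of sample laws.

- *Le Cam.* If two laws at total variation distance at most $1/2$ have targets at distance $\epsilon$, the minimax risk is $\gtrsim\epsilon$.
- *Assouad.* Suppose the targets are a fixed function plus $\epsilon H_\omega$, and laws whose signs differ in one place are at total variation distance at most $1/2$. Then the minimax risk is $\gtrsim\epsilon$.

**Part (a).** Take $u_1=(1+\epsilon H_\omega)/2$ and $u_0=1-u_1$, with $\epsilon=ch^M$. Only verified subjects are informative, so changing one sign gives Kullback–Leibler divergence $O(N\epsilon^2h^q)$. Taking $h\asymp N^{-1/(2M+q)}$ yields $r_2$.

For $q\ge1$, take instead $u_0=1/2$ and $\epsilon=ch^{s_1}$. The divergence is $O(n\epsilon^2h^q)$ even for complete data, which yields $r_1$. For $q=0$ we have $r_1\le r_2$.

In parts (b) and (c) we reveal extra information, which can only reduce the risk. Each subject is independently *flagged* with probability $2\lambda$. A flagged subject is verified with probability $\pi(Z)/(2\lambda)$, and an unflagged subject is never verified. The *design* consists of all the $Z_i$ and all the flags.

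**Part (b).** *Step 1: a random field.* Let $\psi_0$ be smooth, odd, supported in $[-2,2]^d$, and nonzero whenever $|z|_\infty<2$ and $z_1\ne0$. The function $\sum_{i\in\mathbb Z^d}\psi_0(z-i)^2$ is smooth, positive, even and periodic. Dividing $\psi_0$ by its square root gives a function $\psi$ with $\int\psi=0$ and $\sum_i\psi(z-i)^2=1$.

Let $1/\eta$ be a large integer, and view $[0,1]^d$ as a torus. With independent uniform signs $\sigma_i$, define
$$\zeta(z)=\sum_i\sigma_i\,\psi(z/\eta-i).$$
Then $E\zeta(z)=0$, $E\zeta(z)^2=1$, $\int\zeta=0$ and $\|\zeta\|_{C^\beta}\lesssim\eta^{-\beta}$.

*Step 2: the priors.* Put $a=c_0\eta^\alpha$, $b=c_0\eta^m$, $\epsilon=ab$ and $h=1/\lceil\eta^{-\tau/M}\rceil$. Since $\tau<M$, we have $\eta/h\to0$ as $\eta\to0$. With $H=H_\omega$, set
$$u_j=\frac{1+\epsilon H}2,\qquad g=1+b\zeta,\qquad u_{1-j}=g-u_j,\qquad \pi=\lambda\,\frac{1+aH\zeta}{1+\epsilon H}.$$
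For small $c_0$, every realization belongs to $\mathcal P(s_1,s_0,\alpha)$. This holds because $a\eta^{-\alpha}$, $b\eta^{-m}$ and $\epsilon h^{-M}$ are $O(c_0)$, and $\alpha<M$. Let $P_\omega$ be the law of the sample, averaged over $\sigma$.

A flagged subject has three possible outcomes: verified in group $j$, verified in the other group, or unverified. The joint densities of $Z$ with these outcomes are $y^{(1)},y^{(2)},y^{(3)}$, where
$$y^{(1)}=\frac{1+aH\zeta}4,\qquad y^{(1)}+y^{(2)}=\frac{(1+aH\zeta)(1+b\zeta)}{2(1+abH)},\qquad y^{(1)}+y^{(2)}+y^{(3)}=1+b\zeta. \tag{10}$$
Their means over $\sigma$ are exactly $1/4$, $1/4$ and $1/2$, for every $\omega$. As functions of $(a,b)\in[0,c_0]^2$, they lie in $[1/8,2]$ and have bounded derivatives.

*Step 3: changing one sign.* Let $\omega$ and $\omega'$ differ on one cube $J$. The design has the same law under $P_\omega$ and $P_{\omega'}$, because $g$ does not involve $\omega$.

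Join two subjects if their distance on the torus, in the sup norm, is at most $4\eta$. Distinct components of this graph depend on disjoint sets of signs $\sigma_i$. Their outcomes are therefore independent given the design.

In a component with $k$ subjects, a pattern of outcomes has conditional probability
$$\frac{L_\omega(a,b)}{E\prod_ig(Z_i)},\qquad L_\omega(a,b)=E\prod_iy_i .$$
Here $y_i$ is the appropriate density from (10) for a flagged subject, and $y_i=g(Z_i)$ otherwise. We have $L_\omega=L_{\omega'}$ if $k=1$, or if the component has no flagged subject with $T_i\in J$.

For the other components, note that $L_\omega-L_{\omega'}$ vanishes on both axes.

- At $a=0$, the function $H$ does not appear in (10).
- At $b=0$, the densities depend only on $H\zeta$. For small $\eta/h$, no bump of $\zeta$ meets the supports of two bumps of $H$. Reversing the signs $\sigma_i$ of the bumps that meet the changed support shows that $H_\omega\zeta$ and $H_{\omega'}\zeta$ have the same law.

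The mixed derivative $\partial_a\partial_bL_\omega$ is bounded by $C^k$, so $|L_\omega-L_{\omega'}|\le C^kab$. There are at most $3^k$ patterns, and $L_\omega\ge8^{-k}$. The conditional squared Hellinger distance for the component is thus at most $C^k\epsilon^2$.

We count components by their spanning trees, using $g\le2$. The expected number of components of size $k\ge2$ with a flagged subject in $J$ is at most
$$n\binom{n-1}{k-1}k^{k-2}\,(4\lambda h^q)\,\{2(8\eta)^d\}^{k-1}\ \lesssim\ Nh^q\,(Cn\eta^d)^{k-1}.$$
Squared Hellinger distance is subadditive over independent components. If $n\eta^d$ is below a small constant, summing over $k$ bounds the squared Hellinger distance between $P_\omega$ and $P_{\omega'}$ by
$$C\,nN\,h^q\eta^d\epsilon^2. \tag{11}$$

*Step 4: the scale.* Take $\eta=1/\lceil(c_1r_3^{1/\tau})^{-1}\rceil$ with $c_1$ small. By (5), $r_3\ge r_2$ implies $r_3\le n^{-\tau/d}$, so $n\eta^d\le c_1^d$. The bound (11) is also $O(c_1^d)$, while $\epsilon\asymp r_3$. By Assouad's lemma, every estimate of $U_j$ has risk $\gtrsim r_3$ on this family.

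This finishes the proof if $q=0$, or if $j=1$, since $p=1/2$ whenever $q\ge1$. If $j=0$ and $q\ge1$, any $\hat f$ gives the estimate $\bar g-\hat f/2$ of $U_0$. Hence $r_3\lesssim r_1+\mathcal R$, and part (a) gives $r_3\lesssim\mathcal R$.

If $\alpha=s_0=0$, the same family with $h=1$ and $\eta\to0$ has constant $\epsilon$, while (11) tends to zero. This proves the remark in Section 6.

**Part (c).** Let $L=\lceil\sqrt{\log(8N)}\rceil$, $\delta=1/\lceil(2Ne^L)^{1/d}\rceil$ and $a=c_0\delta^M$. Consider the signed measure $\nu$ on $[1/2,3/2]$ with mass $(-1)^i2^{-L}\binom Li$ at $1/2+i/L$, for $0\le i\le L$. It has total variation one and annihilates polynomials of degree less than $L$. The finite difference formula for $1/w$ gives
$$\mu:=\int\frac{d\nu(w)}w=\frac{2^{-L}L!\,L^{-L}}{\prod_{i=0}^L(1/2+i/L)}\ \ge\ \frac23(3e)^{-L}.$$

Fix a smooth $\phi$ with compact support in $(0,1)^d$ such that $\int\phi(t,x)\,dx$ is not identically zero. If $q\ge1$, require also $\int\phi=0$. Let $\phi_Q$ be its rescaled copy on a cube $Q$ of the $\delta$-grid.

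We define two priors, indexed by $\pm$. Draw the $w_Q$ independently from $|\nu|$, and put $\varsigma_Q=\pm\operatorname{sign}\nu(\{w_Q\})$. On $Q$ set
$$\pi=\lambda w_Q,\qquad u_1=\frac12+\frac{a\varsigma_Q\phi_Q}{w_Q},\qquad u_0=1-u_1 .$$
For small $c_0$ these laws belong to $\mathcal P(s_1,s_0,0)$. The design has the same law under both priors, and given the design the cubes are independent.

Omitting the index $Q$, the three outcomes of a flagged subject have probabilities
$$\frac w4+\frac{a\varsigma\phi}2,\qquad \frac w4-\frac{a\varsigma\phi}2,\qquad 1-\frac w2 .$$
For a cube with $k\le L$ flagged subjects, the likelihood $F(w,\varsigma)$ is thus a polynomial of total degree at most $k$. The difference $F(w,1)-F(w,-1)$ has degree less than $L$. The two prior averages of $F$ therefore differ by
$$\int\{F(w,1)-F(w,-1)\}\,d\nu(w)=0.$$
So the total variation distance between the mixtures is at most the probability that some cube has more than $L$ flagged subjects. This is at most
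$$\delta^{-d}(2N\delta^d)^{L+1}\le2Ne^{-L^2}\le\frac14 .$$

Let $f_\pm$ be the prior means of the target, which is $2U_1$ if $q\ge1$ and $U_1$ if $q=0$. Since $E_\pm(\varsigma_Q/w_Q)=\pm\mu$, we have $\|f_+-f_-\|\asymp a\mu$. At each $t$, the target is a constant plus an average of $\delta^{-(d-q)}$ independent terms of size $O(a)$. Its prior mean squared distance from $f_\pm$ is therefore $O(a^2\delta^{d-q})$.

Le Cam's bound and the triangle inequality give
$$\mathcal R\ge ca\mu-Ca\delta^{(d-q)/2}.$$
Because $d>q$, we have $\delta^{(d-q)/2}=o(\mu)$. Finally, $a\mu\gtrsim r_4e^{-C\sqrt{\log N}}$. ∎

### Proof of Theorem 6

Put $r=r_1+r_2+r_3$ and $\epsilon=r_2+r_3$.

*Step 1: one candidate is good.* Since $\epsilon^{1/M}\ge h_0$ and $\epsilon^{1/\tau}\ge h_0^2$, the grids contain bandwidths
$$h\asymp\epsilon^{1/M},\qquad \eta\asymp\min(h_0,\epsilon^{1/\tau}),\qquad h'\asymp n^{-1/(2s_1+d)}.$$
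By Lemma 4 with $d=q$, the corresponding estimate of $u_1$, based on the smoother group, has risk $O(r)$. The convex set used for projection contains a piecewise Taylor approximation of $u_1$ with error $O(h_0^{s_1})=O(r_1)$. Projection is a contraction, so the resulting candidate $v^*$ also has risk $O(r)$.

*Step 2: the comparisons are accurate.* Condition on the candidates, of which there are $O(\log^3n)$. Define
$$I(K,v)=\int K\,(u_1-v)\,\frac{\pi g}\lambda .$$
The bias of (6) as an estimate of $I(K,v)$ is $\int K(\pi/\lambda)u_1(\Pi_\eta g-g)$. On each $\eta$-cube, $K$ is a polynomial of degree at most $\ell$, and $\int|K|\le1$. The argument for (7) bounds the bias by $C_1\eta^{\tau'}$, where $\tau'=m+\min(\alpha,s_1)>0$.

Given $\hat g_\eta$, the variance of (6) is at most $C(n'\lambda)^{-1}\int K^2(1+\hat g_\eta^2)$. We have $E\hat g_\eta(z)^2\lesssim1+1/(n'\eta^d)$. The conditional mean of (6) has variance $O(\|\Pi_\eta(K\pi u_1/\lambda)\|^2/n')=O(1/n')$. Since $n\eta^d\le1$ and $n'\asymp n/\log n$, the standard deviation of (6) is $O(\Lambda_\eta/\log n)$.

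By the inequalities of Chebyshev and Hoeffding, each median is within two standard deviations of the mean, except with probability $n^{-4}$. For large $n$, a union bound gives an event of probability at least $1-n^{-3}$ on which
$$|I_\eta(K,v)-I(K,v)|\le C_1\eta^{\tau'}+\Lambda_\eta\qquad\text{for all }\eta,K,v.$$

Let $\eta^*$ be the largest grid point with $C_1\eta^{\tau'}\le\Lambda_\eta$. It exists because $\Lambda_{h_0^2}\ge(\log n)^2$. On the event above, $\eta^*$ passes the test that defines $\hat I$. Hence $|\hat I-I|\le6\Lambda_{\eta^*}$ for all $(K,v)$.

Either $\eta^*=h_0$ or the defining inequality fails at $2\eta^*$. In both cases
$$\Lambda_{\eta^*}\lesssim(\log n)^2\big\{N^{-1/2}+(nN)^{-\tau'/(2\tau'+d)}\big\}.$$
The first term in braces is at most $N^{-c}r_2$. If $\alpha\le s_1$, then $\tau'=\tau$ and the second is at most $N^{-c}r_3$. Otherwise $\tau'\ge s_1$ and it is at most $N^{-c}r_1$. Since $N\ge n^\kappa$, we conclude that $\Lambda_{\eta^*}\lesssim r$.

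*Step 3: the selection.* Suppose $\hat v\ne v^*$, and take $K=(\hat v-v^*)/\|\hat v-v^*\|$. Recall that $B^{-2}\le\pi g/\lambda\le2B^2$. On the event of Step 2, the definition of $\hat v$ gives
$$B^{-2}\|\hat v-v^*\|\le I(K,v^*)-I(K,\hat v)\le2\max_{K'\in\mathcal K}|I(K',v^*)|+12\Lambda_{\eta^*}\le4B^2\|u_1-v^*\|+Cr .$$
Off that event, $\|\hat v-u_1\|\le3B$. Thus $E\|\hat v-u_1\|^2\lesssim r^2$, and (3) completes the proof. ∎

### Proof of Theorem 7

Put $\eta=c_1n^{-\rho/m}$, $h=\eta^{m/s}$, $a=c_0$, $b=c_0\eta^m$ and $\epsilon=ab$. The assumption on $m$ gives $\eta/h\to0$ and $n\eta^d\to0$. Also $n^2h^d\eta^db^2$ is a constant, which is small when $c_1$ is small.

Let $H$ be a rescaled smooth bump of width $h$, with $H(t_0)=1$ and $|H|\le1$. Define $\zeta$ as in Lemma 5(b), keeping only the $O((h/\eta)^d)$ bumps that meet the support of $H$. On that support we still have $E\zeta^2=1$. Consider the two families
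$$\text{(i)}\quad g=1,\qquad u_1=\frac1{2(1+\epsilon H)},\qquad \pi=\frac{(1+aH\zeta)(1+\epsilon H)}2;$$
$$\text{(ii)}\quad g=1+b\zeta,\qquad u_1=\frac12,\qquad \pi=\frac{1+aH\zeta}2 .$$
For small $c_0$, family (i) lies in $\mathcal P(s,s,0)$ and has $f(t_0)=1-\epsilon+o(\epsilon)$. Family (ii) lies in $\mathcal P(S,m,0)$ and has $f(t_0)=1$.

First compare the laws of $(Z_1,\dots,Z_n)$. Under (i) this law is uniform. Let $\zeta'$ be an independent copy of $\zeta$. The chi-squared divergence of the mixture (ii) from the uniform law satisfies
$$1+\chi^2=E\Big(1+b^2\!\int\zeta\zeta'\Big)^n\le E\exp\Big(nb^2\!\int\zeta\zeta'\Big)\le\exp(Cn^2b^4h^d\eta^d)\to1 .$$
The last inequality holds because, given $\zeta$, the integral is a sum of $O((h/\eta)^d)$ independent signs with coefficients $O(\eta^d)$.

Next condition on the $Z_i$, and form components as in Lemma 5(b). In both families, the means over $\sigma$ of $\pi u_1$, $\pi g$ and $g$ are $1/4$, $(1+\epsilon H)/2$ and $1$. So a component of size one has the same conditional law under both. The same is true of a component that misses the supports of all retained bumps.

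For any other component, of size $k\ge2$, the outcome densities of the two families differ by $O(b)$ and are bounded below. The conditional squared Hellinger distance is therefore at most $C^kb^2$. Under the uniform law, the expected number of such components is $O(nh^d(Cn\eta^d)^{k-1})$. The expected conditional squared Hellinger distance for the whole sample is thus $O(n^2h^d\eta^db^2)$.

For small $c_1$ and large $n$, the two mixtures are at total variation distance at most $1/2$. Le Cam's bound gives root mean squared error $\gtrsim\epsilon\asymp n^{-\rho}$. ∎
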